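# Limits on Uniform Support Recovery via Linear Sketching: Arbitrary Matrices, Random Ensembles, and Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many measurements $\mathbf Y=\mathbf X\beta+\mathbf Z$ are needed for one matrix $\mathbf X\in\mathbb R^{n\times p}$ to recover *every* $k$-sparse signal with equal-magnitude entries, with high probability over Gaussian noise alone. We take $k\to\infty$, $k=o(p)$, a fixed signal-to-noise ratio (SNR) $P$, and rate $R=\lim k\log(p/k)/n$. Decoding time is unrestricted, and $o(k)$ errors are allowed (none are needed when $k=p^{o(1)}$).

For signals with $\pm1$ entries, we prove that the highest rate of any random matrix with i.i.d. columns is

$$C(P)=\log(1+a)-\frac{a}{2(1+a)},\qquad a(1+a)=P,$$

which is below the average-case rate $\frac12\log(1+P)$. Over all deterministic matrices, the least SNR supporting rate $R$ for these signals lies between $e(e^R-1)^2$ and $e^{2R+1}$. Uniformity therefore costs a factor in SNR that tends to $e$ as $R\to\infty$. When $R\ge\log(1+a)$, the optimal list-decoding exponent over all matrices is exactly $R-C(P)$.

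For $0/1$ signals, we find the sharp threshold of random expander matrices with column weight $\lambda n/k$, for $\lambda\ge P+P^2/2$. At every SNR and for all sufficiently large $\lambda$, they need strictly fewer measurements than Gaussian matrices, reversing the known average-case comparison.

## 1 Introduction

Linear sketching summarizes a sparse vector $\beta\in\mathbb R^p$ by

$$\mathbf Y=\mathbf X\beta+\mathbf Z,\qquad \mathbf Z\sim N(0,\mathbf I_n). \tag{1}$$

The matrix is often built once and then applied to whatever signals arrive. One then wants a *uniform* guarantee, under which the same matrix works for every support. Such guarantees are a main attraction of expander matrices [2], but they have been established only up to constant factors.

Sharp constants are known when the error is averaged over the support or the matrix. For Gaussian matrices they come from the multiple-access viewpoint of Jin, Kim and Rao [3]; see [4, 5] for growing sparsity. With equal magnitudes, each measurement is worth $\frac12\log(1+P)$ nats. Scarlett and Cevher [1] found the corresponding threshold for random expanders at fixed $k$. It is always worse than the Gaussian one, though only slightly at low SNR.

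This leaves two questions. Can any matrix attain the average-case threshold on every support? Does the comparison between expanders and Gaussian matrices survive when every support counts? We answer both negatively, the first for signed signals and the second for $0/1$ signals.

The reason is that the points $\mathbf X\beta$ cannot be spread evenly, and the hardest signals lie where they are crowded. With signs, crowding near the origin is forced by a positivity property of the Fourier transform. Without signs, the fixed column weight of an expander limits it.

Earlier bounds for worst-case signals, sparse matrices or arbitrary designs include [6–9]. To our knowledge, none separates the uniform threshold from the average-case one. The closest phenomenon is Dueck's separation of maximal and average error for multiple-access channels [10], whose maximal-error capacity is unknown in general [11].

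We borrow several tools: the change of measure of [1], packing bounds based on an auxiliary output law [12], positive definite kernels as used in energy minimization [13], Csiszár's conditioning argument [14], and high moments of extension counts [15]. The main new steps are Lemmas 5 and 6, which turn an averaged Fourier bound into a statement about a single matrix.

**Notation.** Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf X_j$ for a column, $\mathbf X_T$ for a set of columns, $D$ for relative entropy, $x_+=\max\{x,0\}$ and $\imath=\sqrt{-1}$. The $N(0,v)$ density is $\phi_v$, and $\phi$ is the standard normal density in any dimension. "With high probability" (w.h.p.) means with probability tending to one.

### 1.1 Scaling and Matrix Constructions

Throughout, $P,R>0$ are fixed and

$$k\to\infty,\qquad p/k\to\infty,\qquad \frac{k\log(p/k)}{n}\to R .$$

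Hence $k=o(n)$, and uniformly in $\ell\le k$,

$$2^\ell\binom p\ell\le e^{nR\ell/k+o(n)}. \tag{2}$$

A deterministic matrix *has SNR $P$* if $\frac1p\sum_j\|\mathbf X_j\|^2\le nP/k$. An *i.i.d.-column ensemble with SNR $P$* has independent columns drawn from an arbitrary law on $\mathbb R^n$ with $\mathbb E\|\mathbf X_j\|^2\le nP/k$. The law may depend on $p$, and entries within a column may be dependent. Two examples are central.

- The *Gaussian ensemble* has i.i.d. $N(0,P/k)$ entries.
- The *expander ensemble with load $\lambda$* is the construction of [1]. Each column has $d=\lfloor\lambda n/k\rfloor$ non-zero entries in uniformly random positions, all equal to $b=\sqrt{P/\lambda}$. For fixed $\lambda$ we have $d=\Theta(\log(p/k))$.

### 1.2 Uniform Recovery: Problem Statement

Let $\mathcal B_\pm$ and $\mathcal B_+$ be the vectors in $\{0,\pm1\}^p$ and $\{0,1\}^p$, respectively, with exactly $k$ non-zero entries. Both have size $e^{nR+o(n)}$. The decoder knows $\mathbf X$ and the class $\mathcal B$.

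A sequence of matrices allows *uniform recovery* on $\mathcal B$ if there are decoders and $\epsilon_p\to0$ with

$$\max_{\beta\in\mathcal B}\ \mathbb P_{\mathbf Z}\big[\|\hat\beta-\beta\|_0>\epsilon_pk\big]\le\epsilon_p .$$

Recovery is *exact* if this holds for the event $\hat\beta\ne\beta$. For an ensemble, we require these properties w.h.p. over $\mathbf X$.

Let $L(\mathbf X)$ be the least $L$ such that some decoder outputs at most $L$ candidates and, for every $\beta\in\mathcal B$, includes $\beta$ with probability at least $\frac12$. The *list exponent* is

$$\Delta(\mathbf X)=\tfrac1n\log L(\mathbf X).$$

By (2), uniform recovery implies $\Delta(\mathbf X)\to0$. The same is true if only the support must be recovered, since there are $2^k=e^{o(n)}$ sign patterns.

### 1.3 Information Quantities and Properties

For a law $Q$ on $\mathbb R$, let $I(Q)=I(W;W+Z)$ with independent $W\sim Q$ and $Z\sim N(0,1)$. Let $\Pi_\gamma$ be the limiting law of one entry of a sum of $\gamma k$ columns. This is $N(0,\gamma P)$ for the Gaussian ensemble and the law of $b\cdot\mathrm{Poisson}(\gamma\lambda)$ for the expander ensemble. Define

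$$J(\gamma)=\inf_Q\big\{D(Q\|\Pi_\gamma)+I(Q)\big\},\qquad C_*=\inf_{0<\gamma\le1}\frac{J(\gamma)}{\gamma}. \tag{3}$$

For the expander ensemble, $Q$ is restricted to have mean $b\gamma\lambda$, and we write $C_\lambda(P)$ for $C_*$. Taking $Q=\Pi_1$ shows that $C_*\le\frac12\log(1+P)$ for both ensembles.

Let $a>0$ solve $a(1+a)=P$, and put

$$w=\frac a{1+a},\qquad C(P)=\log(1+a)-\frac w2 .$$

Differentiation gives $C'(P)=1/(2(1+a)^2)$. Thus $C$ is strictly concave and $C(P)<\frac12\log(1+P)$.

**Lemma 1.** *For the Gaussian ensemble, $J(\gamma)=C(\gamma P)$ and $C_*=C(P)$.*

*Proof.* For any finite positive measure $Q'$ equivalent to $\Pi$,

$$D(Q\|\Pi)+I(Q)\ \ge\ \mathbb E\log\frac{\frac{dQ'}{d\Pi}(W)\,\phi(Z)}{(Q'*\phi)(W+Z)}. \tag{4}$$

Indeed, the difference is the mean divergence between the posteriors of $W$ under $Q$ and $Q'$. It vanishes when $Q=Q'$.

For $\Pi=N(0,P)$ and $Q'=N(0,a)$, the logarithm equals

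$$\log(1+a)-\frac{Z^2}2+\frac{(W+Z)^2-W^2}{2(1+a)}.$$

Its mean over $Z$ is $C(P)$ for every $W$, so $J(1)=C(P)$. Now replace $P$ by $\gamma P$ and use concavity. □

**Lemma 2.** *Consider an event depending on at most $k$ columns of the expander ensemble. Its probability is at most $e^{o(n)}$ times the probability, under i.i.d. $b\cdot\mathrm{Poisson}(d/n)$ entries, that the event holds and each of these columns sums to $bd$.*

*Proof.* For each possible expander column, the ratio of its Poisson probability to its true probability is

$$\binom nd(d/n)^de^{-d}\ge \frac{e^{-d^2/n}}{e\sqrt d}.$$

Since $d\to\infty$ and $d=o(n)$, we have $k\big(d^2/n+\log(e\sqrt d)\big)=o(n)$. □

## 2 Main Results

### 2.1 Random Ensembles

**Theorem 1.**

*(Achievability) If $R<C(P)$, the Gaussian ensemble allows uniform recovery on $\mathcal B_\pm$ and on $\mathcal B_+$, and recovery can be made exact if $k=p^{o(1)}$. If $R\ge C(P)$, it has $\Delta(\mathbf X)\le R-C(P)+o(1)$ w.h.p.*

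*(Converse) On $\mathcal B_\pm$, every i.i.d.-column ensemble with SNR $P$ satisfies, w.h.p.,*

$$\Delta(\mathbf X)\ge R-C(P)-o(1).$$

*In particular, uniform recovery fails if $R>C(P)$. The same holds on $\mathcal B_+$ if the column law is symmetric under negation.*

*Proof.* See Sections 4.3 and 4.4. □

The converse assumes only a second-moment bound. It covers sparse, heavy-tailed and constant-weight columns, as well as columns sampled independently from a code or a lattice.

### 2.2 Arbitrary Matrices

**Theorem 2.** *Let the signal class be $\mathcal B_\pm$.*

*(a) If $R\ge\log(1+a)$, the minimum of $\Delta(\mathbf X)$ over all matrices with SNR $P$ converges to $R-C(P)$.*

*(b) For any $R>0$, let $P^*(R)$ be the infimum of the SNRs at which some sequence of matrices allows uniform recovery. Then*

$$P_{\rm low}(R):=(e^R-1)\min_{0<x\le R}\frac{e^{R+x}-1}{x}\ \le\ P^*(R)\ \le\ C^{-1}(R). \tag{5}$$

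*Consequently $P^*(R)>e^{2R}-1$ for every $R$, and*

$$e\,(e^R-1)^2\le P^*(R)\le e^{2R+1}. \tag{6}$$

*Proof.* See Section 4.3. □

The average-case requirement is $e^{2R}-1$, so no matrix attains it uniformly, and the ratio of the two requirements tends to $e$ as $R\to\infty$. The lower bounds also apply to larger classes, such as all $k$-sparse vectors whose non-zero entries have magnitude at least one.

Part (a) is exact at every SNR. Part (b) leaves a gap at finite $R$, which we have not closed; Section 3 shows its size.

### 2.3 Expander Matrices

**Theorem 3.** *Consider the expander ensemble with fixed load $\lambda\ge P+P^2/2$, on the class $\mathcal B_+$.*

*(a) If $R<C_\lambda(P)$, it allows uniform recovery, which can be made exact if $k=p^{o(1)}$. If $R>C_\lambda(P)$, then w.h.p. $\Delta(\mathbf X)$ is bounded away from zero, so uniform recovery fails.*

*(b) For fixed $P$, as $\lambda\to\infty$,*

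$$C_\lambda(P)\ \ge\ C(P)+\frac{G(P)}\lambda-O(\lambda^{-3/2}),\qquad G(P)=\frac{w^4}{4(1+w+w^2)}>0. \tag{7}$$

*Proof.* See Sections 4.4 and 4.5 for (a), and Appendix B for (b). □

For every SNR and all large $\lambda$, there are thus rates at which expanders succeed uniformly on $\mathcal B_+$ while every symmetric i.i.d.-column ensemble fails. The failing ensembles include the Gaussian one. They also include expanders whose non-zero entries are given random signs, a modification suggested in [1] to improve average-case performance at low SNR.

## 3 Numerical Evaluations and Comparisons

The table gives the required SNR on a linear scale, with the last two columns computed from (5).

| $R$ (nats) | Average case | Uniform: lower bound for all matrices | Uniform: best i.i.d.-column ensemble |
|---|---|---|---|
| 0.5 | 1.72 | 2.23 | 2.49 |
| 1 | 6.39 | 10.8 | 11.6 |
| 2 | 53.6 | 122 | 125 |
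| 3 | 402 | 1023 | 1031 |

At low SNR, $C(P)=P/2-P^2/2+O(P^3)$, compared with $P/2-P^2/4+O(P^3)$ in the average case. At high SNR, $C(P)=\frac12\log(P/e)+O(P^{-1/2})$, a loss of about 4.34 dB. The expander advantage guaranteed by (7) is strict but small: $G(2)=1/112$, and $G(P)\to1/12$ as $P\to\infty$.

The function $C(P)$ also equals the spectral efficiency of randomly spread CDMA at unit load [16]. We do not use this coincidence.

## 4 Proofs

The converses compare upper and lower bounds on the following measure of crowding around a point $c\in\mathbb R^n$:

$$\Sigma_t(c)=\sum_{\beta\in\mathcal B}e^{-t\|\mathbf X\beta-c\|^2/2},\qquad t>0\text{ fixed}.$$

### 4.1 Packing Bounds

**Lemma 3.** *Let $\mathcal T\subseteq\mathbb R^n$. Suppose that a density $q$ satisfies $\mathbb P[\phi(\mathbf Z)\le e^\theta q(x+\mathbf Z)]\ge\frac34$ for all $x\in\mathcal T$. Then for every $c$,*

$$\#\{\beta:\mathbf X\beta-c\in\mathcal T\}\le4L(\mathbf X)e^\theta. \tag{8}$$

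*Moreover,*

$$\frac1n\log\sup_c\Sigma_t(c)\le\max_{v\ge0}\Big[\min\big\{\Delta(\mathbf X)+\tfrac12\log(1+v),\,R\big\}-\frac{tv}2\Big]+o(1). \tag{9}$$

*Proof.* For each $\beta$ counted in (8), with probability at least $\frac14$ the list contains $\beta$ and the density inequality holds. Hence

$$\tfrac14\le e^\theta\int\mathbb 1\{\beta\in\mathrm{List}(y)\}\,q(y-c)\,dy .$$

Summing over $\beta$ gives (8).

Now take $\mathcal T=\{x:\|x\|^2\le nv\}$ and $q=N(0,(1+v)\mathbf I)$. The variable $\log(\phi(\mathbf Z)/q(x+\mathbf Z))$ has mean at most $\frac n2\log(1+v)$ and variance at most $n$. By Chebyshev's inequality, the count $N(v)$ in (8) satisfies

$$N(v)\le\min\big\{4L(\mathbf X)e^{2\sqrt n}(1+v)^{n/2},\ |\mathcal B|\big\}.$$

Insert this into $\Sigma_t(c)=\int_0^\infty\frac{nt}2e^{-ntv/2}N(v)\,dv$. The range $v>2R/t+1$ contributes $o(1)$, and (9) follows. □

### 4.2 Lower Bounds on Crowding

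**Lemma 4.** *Let $\xi$ be a random vector with $\mathbb E\|\xi\|^2\le nP/k$, and let $\chi(\omega)=\mathbb E\cos\langle\omega,\xi\rangle$. For $\omega\sim N(0,t\mathbf I)$ and $m\in\{k-1,k\}$,*

$$\mathbb E\,\chi(\omega)_+^m\ge(1+tP)^{-n/2}e^{-o(n)} .$$

*Proof.* Put $t'=t/(1+tP)$, and let $\Lambda$ be the density of $N(0,t'\mathbf I)$ relative to $N(0,t\mathbf I)$. Jensen's and Hölder's inequalities give

$$e^{-t'nP/(2k)}\le\mathbb Ee^{-t'\|\xi\|^2/2}=\mathbb E[\chi\Lambda]\le\big(\mathbb E\chi_+^m\big)^{1/m}\big(\mathbb E\Lambda^{m/(m-1)}\big)^{(m-1)/m}.$$

The quantity $(m-1)\log\mathbb E\Lambda^{m/(m-1)}$ is $n$ times the Rényi divergence of order $m/(m-1)$ from $N(0,t')$ to $N(0,t)$. As $m\to\infty$, this divergence tends to the relative entropy $\frac12[\log(1+tP)-t'P]$. Raising the display to the power $m$ proves the claim. □

A large expectation could be caused by rare matrices. The next lemma shows that the freedom to choose the center removes this difficulty.

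**Lemma 5.** *Let $\xi_{g,i}$, for $g\le m$ and $i\le N$, be i.i.d. random vectors. Let $f\ge0$ be bounded, and continuous unless the vectors take finitely many values. Put*

$$F(c)=\sum_{i_1,\dots,i_m}f(\xi_{1,i_1}+\dots+\xi_{m,i_m}-c).$$

*Then $\sup_cF(c)\ge24^{-m}\,\mathbb EF(0)$ with probability at least $1-2^{-m}$.*

*Proof.* Assume $\mathbb EF(0)>0$. Let $\mathcal F_j$ be generated by the groups $g>j$, and set

$$F_j(c)=\mathbb E[F(c)\mid\mathcal F_j],\qquad K_j=\sup_cF_j(c).$$

Then $K_0=\sup_cF(c)$ and $K_m\ge\mathbb EF(0)$.

Condition on $\mathcal F_j$. We can write $F_{j-1}(c)=\sum_{i\le N}h(c-\xi_{j,i})$ for a function $h\ge0$ determined by $\mathcal F_j$. Let $H=\sup h$, which is positive because $\mathbb EF(0)>0$. Since $c$ is free, $K_{j-1}\ge H$ always.

Choose $c^*$ with $\mu:=F_j(c^*)\ge K_j/2$. The sum $F_{j-1}(c^*)$ has mean $\mu$ and variance at most $H\mu$. It is therefore below $\mu/2$ with probability at most $4H/\mu$, and

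$$\mathbb E\Big[\frac{K_j}{K_{j-1}}\,\Big|\,\mathcal F_j\Big]\le2\Big(2+\frac\mu H\cdot\frac{4H}\mu\Big)=12 .$$

Integrating out groups $1,2,\dots,m$ in turn gives $\mathbb E[K_m/K_0]\le12^m$. Markov's inequality completes the proof. □

For deterministic matrices we use instead a bound on the elementary symmetric polynomials $e_k$.

**Lemma 6.** *If $k\le p$ is even, $z\in[-1,1]^p$ and $s=\sum_jz_j$, then*

$$e_k(z)\ge\frac{(s_+/2)^k}{k!}-40^k(p/k)^{k/2}.$$

*Proof.* We first prove the following by induction on $1\le j\le k$. For any vector with at most $p$ entries in $[-1,1]$ and sum $s\ge2\sqrt{pk}+j$,

$$je_j\ge\tfrac s2e_{j-1}>0 .$$

The case $j=1$ is immediate. For $j\ge2$, let $z^{(i)}$ be $z$ with entry $i$ deleted. Then

$$je_j=se_{j-1}-\sum_iz_i^2\,e_{j-2}(z^{(i)}).$$

Each $e_{j-2}(z^{(i)})$ is positive by induction. The last sum is therefore at most

$$\sum_ie_{j-2}(z^{(i)})\le pe_{j-2}\le\frac{2pk}se_{j-1}\le\frac s2e_{j-1},$$

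which completes the induction.

It follows that $e_k\ge(s/2)^k/k!$ when $s\ge3\sqrt{pk}$. When $s\le-3\sqrt{pk}$, we have $e_k(z)=e_k(-z)>0$.

Suppose finally that $|s|<3\sqrt{pk}$. For complex $\zeta$,

$$\Big|\prod_j(1+\zeta z_j)\Big|\le\exp\big(|\zeta||s|+p|\zeta|^2/2\big).$$

Cauchy's estimate at $|\zeta|=\sqrt{k/p}$ gives $|e_k|\le e^{3.5k}(p/k)^{k/2}$. Also $(s_+/2)^k/k!\le(3e/2)^k(p/k)^{k/2}$. Since $e^{3.5}+3e/2<40$, the claim follows. □

### 4.3 Converse Part of Theorem 1 and Proof of Theorem 2

**Ensembles.** Let $m\in\{k-1,k\}$ be even. Form $k$ disjoint groups of $N=\lfloor p/k\rfloor$ columns. Multiply each column by an independent random sign; this step is omitted on $\mathcal B_+$, where the column law is assumed symmetric.

Choosing one signed column from each group specifies a signal, and different choices give different signals. If $m<k$, fix the choice in the last group and absorb it into $c$. For $f(x)=e^{-t\|x\|^2/2}=\mathbb E_\omega e^{\imath\langle\omega,x\rangle}$, symmetry gives

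$$\mathbb EF(0)=N^m\,\mathbb E\chi^m\ge N^m\,\mathbb E\chi_+^m .$$

Lemmas 4 and 5 now show that w.h.p.

$$\frac1n\log\sup_c\Sigma_t(c)\ge R-\tfrac12\log(1+tP)-o(1). \tag{10}$$

Take $t=1/(1+a)$, so that $tP=a$. The function $\frac12\log(1+v)-tv/2$ is maximized at $v=a$, with value $\frac12\log(1+a)-w/2$. Comparing (9) and (10) gives $\Delta(\mathbf X)\ge R-C(P)-o(1)$.

**Arbitrary matrices.** If $k$ is odd, fix the coefficient of a column of largest norm to be $1$ and absorb that column into $c$. We may thus assume $k$ is even. Summing over signs gives

$$\Sigma_t(0)=2^k\,\mathbb E_\omega\,e_k\big(\cos\langle\omega,\mathbf X_1\rangle,\dots,\cos\langle\omega,\mathbf X_p\rangle\big).$$

Apply Lemma 6, and then Lemma 4 with $\xi$ a uniformly chosen column:

$$\Sigma_t(0)\ge\frac{p^k}{k!}\mathbb E\chi_+^k-80^k(p/k)^{k/2}\ge e^{nR-o(n)}(1+tP)^{-n/2}-e^{nR/2+o(n)} .$$

Thus (10) holds for *every* matrix whenever $\log(1+tP)<R$. If $R\ge\log(1+a)$, we may let $t\uparrow1/(1+a)$, which gives the lower bound in (a).

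For (b), suppose that $\Delta(\mathbf X)\to0$, and let $t$ increase to $(e^R-1)/P$. By (9), (10) and continuity, at this value of $t$ there is $v\ge0$ with

$$\min\{\log(1+v),2R\}-tv\ge R .$$

Put $x=tv$. Then $0<x\le R$ and $v\ge e^{R+x}-1$. Therefore $P=(e^R-1)v/x\ge P_{\rm low}(R)$.

The upper bounds in (a) and (5) follow from the achievability part of Theorem 1. Here we use a Gaussian ensemble with SNR slightly below $P$, which meets the deterministic energy constraint w.h.p.

For the remaining claims, note that for $0<x\le R$,

$$\frac{e^{R+x}-1}x\ge e^R+\frac{e^R-1}R>e^R+1,\qquad \frac{e^{R+x}-1}x\ge(e^R-1)\frac{e^x}x\ge e(e^R-1).$$

Finally, $C(P)\ge\frac12\log(P/e)$ gives the upper bound in (6). □

### 4.4 Achievability Parts of Theorems 1 and 3

We treat the Gaussian ensemble on either class and the expander ensemble on $\mathcal B_+$ together, with $C_*$ as in (3).

**The decoder.** Enumerate $\mathbb Q^2$ as $(s_j,t_j)_{j\ge1}$, and fix an integer $M$. A pair of vectors $(V,r)$ *passes* if $\|r\|^2\le n(1+1/M)$ and

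$$\Big|\frac1n\sum_{i=1}^ne^{\imath s_jV_i}\big(e^{\imath t_jr_i}-e^{-t_j^2/2}\big)\Big|\le\frac1M\quad\text{for all }j\le M. \tag{11}$$

A candidate $\beta'$ is *typical* for $y$ if $(\mathbf X_T\beta'_T,\ y-\mathbf X\beta')$ passes for every $T\subseteq\operatorname{supp}\beta'$. The decoder outputs any typical candidate.

The true signal is typical with probability $1-e^{-\Omega(n)}$, uniformly in $\mathbf X$ and $\beta$. This follows from a chi-squared tail bound, Hoeffding's inequality, and a union bound over $2^kM=e^{o(n)}$ tests.

**Lemma 7.** *Fix $\eta>0$. For all sufficiently large $M$ and $p$, every $\ell\le k$ and every $y\in\mathbb R^n$, the sum $V$ of $\ell$ independent columns satisfies*

$$\mathbb P[(V,y-V)\text{ passes}]\le e^{-n(C_*\ell/k-\eta)} .$$

*In the Gaussian case the columns may carry arbitrary fixed signs.*

*Proof.* Otherwise there is a sequence of violations with $M,p\to\infty$ and $\ell/k\to\gamma$, where necessarily $\gamma>0$.

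By Lemma 2, at the cost of a factor $e^{o(n)}$ we may take the entries of $V$ to be i.i.d., with a law $\Pi^{(n)}$ converging to $\Pi_\gamma$. Let $\mathcal E$ be the passing event, intersected with $\{\sum_iV_i=b\ell d\}$ in the expander case. Then

$$\limsup-\tfrac1n\log\mathbb P[\mathcal E]\le\gamma C_*-\eta. \tag{12}$$

Let $\bar V$ have the law of $V$ given $\mathcal E$. For an independent uniform index $U$, put $W=\bar V_U$ and $Y=y_U$. Superadditivity of divergence against a product law, followed by data processing, gives

$$-\frac1n\log\mathbb P[\mathcal E]\ge\frac1n\sum_iD(P_{\bar V_i}\|\Pi^{(n)})\ge D(P_{WY}\|\Pi^{(n)}\times P_Y). \tag{13}$$

In particular $D(P_W\|\Pi^{(n)})$ is bounded, so $W$ is tight. It is also uniformly integrable, because each exponential moment of $\Pi^{(n)}$ is bounded in $n$. Moreover $\mathbb E(Y-W)^2\le2$.

Pass to a subsequence along which $(W,Y-W)$ converges in law. Averaging (11) and using continuity of characteristic functions shows that the limit is $Q\times N(0,1)$ for some $Q$. In the expander case, $Q$ has mean $b\gamma\lambda$.

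By joint lower semicontinuity of divergence, the limit inferior of the right side of (13) is at least

$$D(Q\|\Pi_\gamma)+I(Q)\ge\gamma C_* .$$

This contradicts (12). □

**Lemma 8.** *Let $R<C_*$, with $\lambda\ge P+P^2/2$ in the expander case. For every $\epsilon>0$ there is $\delta>0$ such that w.h.p. $\|\mathbf X(\beta-\beta')\|^2\ge\delta n$ for all $\beta,\beta'\in\mathcal B$ with $\|\beta-\beta'\|_0\ge\epsilon k$.*

*Proof.* In the Gaussian case, a given pair fails with probability at most $(e\delta/(\epsilon P))^{n/2}$. For small $\delta$, this beats the $e^{2nR+o(n)}$ pairs.

In the expander case, write $\beta-\beta'=\mathbb 1_A-\mathbb 1_B$ for disjoint sets of size $\gamma k$, where $\gamma\ge\epsilon/2$. There are at most $e^{2\gamma nR+o(n)}$ such pairs of sets.

The largest atom of $\mathrm{Poisson}(\mu)$ is $e^{-\mu}$ for $\mu\le1$, and at most $(2\pi\lfloor\mu\rfloor)^{-1/2}$ for $\mu\ge1$. In both cases it is at most $(1+2\mu)^{-1/2}$. By Lemma 2 and concavity, every atom of $\mathbf X\mathbb 1_A$ has probability at most

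$$(1+2\lambda)^{-\gamma n/2}e^{o(n)}\le(1+P)^{-\gamma n}e^{o(n)} .$$

Given $\mathbf X_B$, failure confines $\mathbf X\mathbb 1_A$ to at most $e^{nh(\delta)}$ lattice points, where $h(\delta)\to0$ as $\delta\to0$. Since $2R<\log(1+P)$, the union bound vanishes for small $\delta$. □

**Uniformity over signals.** Let $R<C_*$, fix $\epsilon$, and take $\delta$ from Lemma 8. Call $\beta'$ *far* from $\beta$ if $\|\mathbf X(\beta-\beta')\|^2\ge\delta n$. If $M\ge2/\delta$, Gaussian tail bounds show that a fixed far candidate passes the norm test with probability at most $e^{-cn}$ over the noise, for some $c=c(\delta)>0$.

Choose $\epsilon'\in(0,1)$ with $\epsilon'R\le c/2$. Put $\eta=\epsilon'(C_*-R)/2$, and take $M\ge2/\delta$ large enough for Lemma 7.

Let $\mathrm{err}(\mathbf X,\beta)$ be the probability over $\mathbf Z$ that some far candidate is typical. For a fixed integer $q$ and independent noise vectors $\mathbf Z_1,\dots,\mathbf Z_q$,

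$$\mathbb E\,\mathrm{err}(\mathbf X,\beta)^q\le\sum_{\beta^1,\dots,\beta^q}\mathbb P\big[\text{each }\beta^j\text{ is far and typical for }\mathbf X\beta+\mathbf Z_j\big]. \tag{14}$$

Fix $\beta^1,\dots,\beta^{j-1}$. Condition on $\mathbf Z_1,\dots,\mathbf Z_{j-1}$ and on the at most $qk$ columns used by $\beta,\beta^1,\dots,\beta^{j-1}$. This determines the first $j-1$ events. By (2) and $3^{qk}=e^{o(n)}$, at most $e^{nR\ell/k+o(n)}$ candidates $\beta^j$ use exactly $\ell$ new columns.

- If $\ell\ge\epsilon'k$, condition also on $\mathbf Z_j$ and apply Lemma 7 to the new columns. These candidates contribute at most $e^{-\eta n+o(n)}$ in total.
- If $\ell<\epsilon'k$, condition on $\mathbf X$ and use the norm test. These candidates contribute at most $e^{-cn/2+o(n)}$.

For large $p$, (14) is therefore at most $e^{-qc'n}$, where $c'=\frac12\min\{\eta,c/2\}$ does not depend on $q$. Taking $q>4R/c'$ gives

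$$\mathbb P\Big[\max_\beta\mathrm{err}(\mathbf X,\beta)>e^{-c'n/2}\Big]\le|\mathcal B|e^{-qc'n/2}\to0 .$$

Together with Lemma 8, and letting $\epsilon\to0$ slowly, this proves uniform recovery. Appendix A makes it exact when $k=p^{o(1)}$.

**Lists.** Let $R\ge C_*$ and fix $\eta>0$. Let $\bar N(\mathbf X,\beta)$ be the mean number of typical candidates over the noise. The same expansion, with Lemma 7 used for every $\ell$, gives

$$\mathbb E\bar N^q\le e^{qn(R-C_*+2\eta)} .$$

Taking $q>2R/\eta$ shows that w.h.p. $\max_\beta\bar N\le e^{n(R-C_*+3\eta)}$. Output all typical candidates if there are at most $e^{n(R-C_*+4\eta)}$ of them. By Markov's inequality, this list contains the true signal with probability tending to one, uniformly in $\beta$. Finally let $\eta\to0$. □

### 4.5 Converse Part of Theorem 3

If $R>C_\lambda(P)$, choose $\gamma$ and an admissible $Q$ with $D(Q\|\Pi_\gamma)+I(Q)<\gamma R$.

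We may assume that $Q$ has finite support. To see this, condition it on $\{W\le bK\}$. As $K\to\infty$ the divergence converges, and by concavity the mutual information is at most $I(Q)/Q(W\le bK)$. Restore the mean by mixing in a vanishing mass at a fixed lattice point above the mean. This increases both terms by at most $o(1)$.

Let $m=\lfloor\gamma k\rfloor$. For a fixed large $K$, choose type classes $\mathcal T_0\subseteq\{0,b,\dots,bK\}^n$ with coordinate sum $bmd$ and types converging to $Q$. Let $\mathcal T$ consist of the points of $b\mathbb Z^n$ within $\ell_1$-distance $4bnK^2/m=o(n)$ of $\mathcal T_0$.

The set $\mathcal T$ is covered by $e^{o(n)}$ translates of $\mathcal T_0$. Apply (8) to each, using $q=(Q*\phi)^{\otimes n}$ and Chebyshev's inequality:

$$\sup_c\#\{\beta:\mathbf X\beta-c\in\mathcal T\}\le L(\mathbf X)e^{nI(Q)+o(n)}. \tag{15}$$

Next, generate $m$ columns as follows. For each column, throw $d$ balls independently into the $n$ rows, and then move any surplus balls to uniformly random rows unused by that column. By symmetry, this produces the expander law.

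Before the moves, the row loads are i.i.d. Poisson variables conditioned on their sum. Multiplied by $b$, they lie in $\mathcal T_0$ with probability at least $e^{-nD(Q\|\Pi_\gamma)-o(n)}$. Given such loads, the expected number of pairs of balls sharing both a row and a column is at most $nK^2/m$. Hence the final sum lies in $\mathcal T$ with conditional probability at least $\frac12$.

Use the groups of Section 4.3 without signs, fixing one column in each of the last $k-m$ groups. Lemma 5 with $f=\mathbb 1_{\mathcal T}$ shows that w.h.p. the left side of (15) is at least $e^{n(\gamma R-D(Q\|\Pi_\gamma))-o(n)}$. Therefore

$$\Delta(\mathbf X)\ge\gamma R-D(Q\|\Pi_\gamma)-I(Q)-o(1),$$

which is bounded away from zero. □

## 5 Conclusion

Requiring one matrix to work for every support changes both the limits of sketching and the ranking of standard constructions. For signed signals, $C(P)$ is the exact limit over i.i.d.-column ensembles, and the high-SNR penalty of a factor $e$ applies to all matrices. For $0/1$ signals, expanders of sufficiently large load exceed the Gaussian limit.

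Three problems remain open: whether $P^*(R)=C^{-1}(R)$ at every finite rate, which matrices are optimal for $0/1$ signals, and whether the uniform thresholds can be reached by efficient decoders.

## A Exact Recovery

Assume $k=p^{o(1)}$ and $R<C_*$. Put $\nu=nP/k=(P/R+o(1))\log p$. Since $C_*<P/2$, we can fix $\delta\in(0,\frac13)$ with

$$(1-3\delta)^2P>2(1+\delta)R .$$

For a sufficiently small $\epsilon>0$, consider vectors $A,B$ with entries in the signal alphabet, each having $\ell\le\epsilon k$ non-zero entries, and with $\langle A,B\rangle\le0$. We claim that w.h.p. there are vectors $u_B$ such that, for all such pairs,

$$\|u_B\|^2\le(1+\delta)\ell,\qquad\langle u_B,\mathbf X(B-A)\rangle\ge(1-\delta)\ell\sqrt\nu. \tag{16}$$

**Gaussian case.** Take $u_B=\mathbf XB/\sqrt\nu$. A matrix with i.i.d. $N(0,1/n)$ entries has restricted isometry constant of order $s$ at most $\delta/2$ w.h.p. if $n\ge c_0\delta^{-2}s\log(ep/s)$, for an absolute constant $c_0$ [17, Ch. 9]. This applies to $\mathbf X/\sqrt\nu$ with $s=\lfloor2\epsilon k\rfloor$ and small $\epsilon$. Since $\langle B,B-A\rangle\ge\ell$ and $\|B\|\|B-A\|\le2\ell$, we obtain (16).

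**Expander case.** Let $\mathcal N(B)$ be the set of rows met by the columns in $B$, and take $u_B=\mathbb 1_{\mathcal N(B)}/\sqrt d$. Expose the non-zero positions one at a time, as in [1, Eq. (44)]. The probability that some $j\le2\epsilon k$ columns meet fewer than $(1-\delta/3)dj$ rows is at most

$$\sum_{j\ge1}\big(p\,2^d(2\epsilon\lambda)^{\delta d/3}\big)^j .$$

This vanishes for small $\epsilon$, because $d=\Theta(\log p)$. When no such set exists, at most $2\delta d\ell/3$ non-zero entries of the columns in $A$ lie in rows of $\mathcal N(B)$. As $b\sqrt d=(1-o(1))\sqrt\nu$, we again obtain (16).

**The final test.** Call $\beta'$ *clean* if

$$\langle u_B,\mathbf Y-\mathbf X\beta'\rangle\ge-\delta\ell\sqrt\nu$$

for every restriction $B$ of $\beta'$ to $\ell\le\epsilon k$ of its non-zero coordinates. The true signal fails this test with probability at most

$$\sum_{\ell\ge1}k^\ell e^{-\delta^2\ell\nu/(2(1+\delta))}=o(1).$$

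Also, the probability that $\langle u_B,\mathbf Z\rangle>(1-3\delta)\ell\sqrt\nu$ for some $B$ is at most

$$\sum_{\ell\ge1}(2p)^\ell e^{-(1-3\delta)^2\ell\nu/(2(1+\delta))}=o(1).$$

Both bounds are uniform in $\beta$.

Suppose neither event occurs, and let $0<\|\beta'-\beta\|_0\le\epsilon k$. Let $B$ and $A$ be the restrictions of $\beta'$ and $\beta$ to the coordinates where they differ. By (16),

$$\langle u_B,\mathbf Y-\mathbf X\beta'\rangle\le-2\delta\ell\sqrt\nu,$$

so $\beta'$ is not clean. Section 4.4 shows that w.h.p. no more distant candidate is typical. Hence $\beta$ is the only candidate that is both typical and clean. □

## B Proof of Theorem 3(b)

We first show that, uniformly for $P$ in compact subsets of $(0,\infty)$,

$$J(1)\ge C(P)+G(P)\kappa^2-O(\kappa^3),\qquad\kappa=\lambda^{-1/2}. \tag{17}$$

Standardize by writing $W=b\lambda+\sqrt P\,x$, and let $\Pi$ be the law of $x$ under $\Pi_1$. It is supported on a lattice of spacing $\kappa$. The channel becomes $Y=\sqrt P\,x+Z$, and the constraint becomes $\mathbb E_Qx=0$.

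By the truncation in Section 4.5, it suffices to prove the lower bound (17) for

$$\Phi(Q)=D(Q\|\Pi)+I(x;Y)-\tfrac{\kappa w}2\,\mathbb E_Qx$$

over all finitely supported $Q$, with no constraint on the mean.

**Step 1: Moments of a minimizer.** Let $Q$ minimize $\Phi$ over the laws on a given finite subset of the support of $\Pi$. We may assume $\Phi(Q)\le C(P)+1$. On the support of $Q$, stationarity gives

$$\log\frac{Q(x)}{\Pi(x)}+D\big(N(\sqrt Px,1)\,\|\,Q_Y\big)-\frac{\kappa w}2x=\Phi(Q),$$

where $Q_Y$ is the output law. Thus $Q(x)\le e^{C(P)+1+|x|}\Pi(x)$ for $\kappa\le1$. Standardized Poisson variables with $\lambda\ge1$ have uniformly bounded exponential moments. Hence $\mathbb E_Qe^{|x|}=O(1)$, uniformly in $\kappa$ and in the finite set.

**Step 2: A reference measure.** Put $u=1-w$, and consider the Gaussian model $x\sim N(0,u)$, $Y=\sqrt Px+Z$. For a polynomial $g$, define

$$\tilde g(y)=\mathbb E[g(x)\mid Y=y],\qquad(\mathcal Kg)(x)=\mathbb E_Z\,\tilde g(\sqrt Px+Z).$$

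The squared correlation of $x$ and $Y$ is $w$. Therefore $\mathcal K$ multiplies the degree-$j$ Hermite polynomial of $N(0,u)$ by $w^j$. In particular, $\mathrm{Id}-\mathcal K$ is invertible on polynomials of mean zero.

Let

$$g_1(x)=\frac{x^3-3ux}{6(1-w^3)},$$

and let $g_2$ be a polynomial of degree at most six, chosen below. On the support of $\Pi$, set

$$Q'(x)=\kappa\phi_u(x)\Big(1+\big(\kappa g_1(x)+\kappa^2g_2(x)\big)\mathbb 1\{|x|\le\kappa^{-1/10}\}\Big).$$

For small $\kappa$, the last factor lies in $[\frac12,2]$, and the output density satisfies $Q'_Y\le3\phi_{1+a}$ everywhere. For $|y|\le\kappa^{-1/20}$,

$$Q'_Y(y)=\phi_{1+a}(y)\big(1+\kappa\tilde g_1(y)+\kappa^2\tilde g_2(y)+O(\kappa^3)\big).$$

Indeed, the truncation errors are Gaussian tails. By Poisson summation, the lattice sum of a polynomial times the Gaussian posterior density differs from its integral by less than any power of $\kappa$.

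For $|x|\le\kappa^{-1/10}$, Stirling's formula gives

$$\log\frac{\Pi(x)}{\kappa\phi(x)}=\kappa\pi_1(x)+\kappa^2\pi_2(x)+O\big(\kappa^3(1+|x|^5)\big),$$

where

$$\pi_1(x)=\frac{x^3-3x}6,\qquad\pi_2(x)=-\frac{x^4-3x^2+1}{12}.$$

**Step 3: Expansion.** Apply (4) with this $Q'$. On the event $\{|x|\le\kappa^{-1/10},\ |Y|\le\kappa^{-1/20}\}$, the logarithm in (4) equals $\Lambda_0+\kappa\Lambda_1+\kappa^2\Lambda_2$, up to $\kappa^3$ times a polynomial in $|x|$ and $|Y|$. Here

$$\begin{aligned}
\Lambda_0&=\log\frac{\phi_u(x)\phi(Z)}{\phi(x)\phi_{1+a}(Y)},\\
\Lambda_1&=g_1(x)-\tilde g_1(Y)-\pi_1(x),\\
\Lambda_2&=g_2(x)-\tilde g_2(Y)-\tfrac12g_1(x)^2+\tfrac12\tilde g_1(Y)^2-\pi_2(x).
\end{aligned}$$

Outside this event, the logarithm is at least $-O(\log(1/\kappa)+x^2+Z^2)$. By Step 1, the complement has probability smaller than any power of $\kappa$, and all moments are bounded. Hence

$$D(Q\|\Pi)+I(x;Y)\ge\mathbb E[\Lambda_0+\kappa\Lambda_1+\kappa^2\Lambda_2]-O(\kappa^3).$$

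We average each term over $Z$ with $x$ fixed. As in Lemma 1, $\mathbb E_Z\Lambda_0=C(P)$. Next,

$$\mathbb E_Z\Lambda_1=(1-w^3)g_1(x)-\pi_1(x)=\tfrac w2x,$$

which cancels the linear term in $\Phi$.

Finally, $\mathbb E_Z\Lambda_2=(\mathrm{Id}-\mathcal K)g_2+r$, where

$$r=-\tfrac12g_1^2+\tfrac12\mathbb E_Z\tilde g_1(Y)^2-\pi_2$$

is a polynomial of degree at most six. Choose $g_2$ so that $\mathbb E_Z\Lambda_2$ is constant. That constant is the mean of $r$ under $N(0,u)$.

In the Gaussian model, $\mathbb Eg_1^2=u^3/(6(1-w^3)^2)$ and $\mathbb E\tilde g_1^2=w^3\,\mathbb Eg_1^2$. Using $3u^2-3u+1=u^3+w^3$ and $1-u^3-w^3=3uw$, the constant is

$$\frac{u^3+w^3}{12}-\frac{u^3}{12(1-w^3)}=\frac{uw^4}{4(1-w^3)}=G(P).$$

This proves (17).

**Step 4: The infimum over $\gamma$.** For a positive integer $j$, we have $J(j\gamma)\le jJ(\gamma)$. To see this, use the $j$-fold convolution of an admissible $Q$. Its divergence is at most $jD(Q\|\Pi_\gamma)$ by data processing, and its mutual information is at most $jI(Q)$ by the chain rule. The infimum in (3) may thus be restricted to $\gamma\in[\frac12,1]$.

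Apply (17) with parameters $(\gamma\lambda,\gamma P)$, which leave $b$ unchanged:

$$\frac{J(\gamma)}\gamma\ge\frac{C(\gamma P)}\gamma+\frac{G(\gamma P)}{\gamma^2\lambda}-O(\lambda^{-3/2}).$$

By strict concavity of $C$, the derivative of $C(\gamma P)/\gamma$ is negative and bounded away from zero on $[\frac12,1]$. The derivative of the second term is $O(1/\lambda)$. For large $\lambda$, their sum is therefore smallest at $\gamma=1$, which gives (7). □
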